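# Efficiency Bounds for Causally Connected Units with Non-Identically Distributed Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider one network of $N$ units with a single treatment per unit, bounded outcomes, and baseline covariates that are independent but need not share a distribution. For the mean outcome under a stochastic intervention, van der Laan (2014) derived the efficient influence curve and the limit distribution of a targeted maximum likelihood estimator (TMLE). The two resulting variances differ when the covariates of friends interact, and their ratio is unbounded. We show that the larger one, the variance of the TMLE, is the true efficiency bound.

Let $K$ bound the degrees of the network and of the intervention, and assume positivity and a variance bounded away from zero. Even if the covariate laws of all but $m$ unidentified units are known, no estimator improves uniformly on the TMLE variance by more than a fraction of order $\min(1,K^2N/m^2)$. For $K\ge2$ and $m\le N/6$ we construct networks on which this order is attained. For $K=o(\sqrt N/\log N)$ we prove a convolution theorem and a local asymptotic minimax theorem with the TMLE variance as the bound. The TMLE attains it when the summary measure takes finitely many values, each with non-vanishing frequency. The asymptotic results rest on a central limit theorem for sums in which each independent variable enters at most $K$ terms.

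**Keywords:** networks; efficient influence curve; incidental parameters; convolution theorem; targeted maximum likelihood estimation

## 1 Introduction and motivation

In the network model of van der Laan [1], all units share one treatment mechanism and one outcome regression, but each unit has its own covariate distribution. Section 5 of that article argues heuristically that the variance of the efficient influence curve is the optimal asymptotic variance, and that maximum likelihood and TMLE reach it. Theorem 1 of [1] computes the efficient influence curve, and Theorem 2 of [1] computes the variance of the TMLE.

These two variances are not equal, even when both nuisance parameters are estimated consistently. Let $T$ be the expected total outcome under the intervention, given all covariates. The efficient influence curve contains only the additive part of $T$, whereas the TMLE carries the whole variance of $T$. In a sparse network the interaction terms can be as large as the additive part. So either the TMLE can be improved, or the efficient influence curve gives the wrong bound.

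We prove the second alternative. Subtracting the interaction terms would require the $N$ covariate distributions, and each is observed only once. Changing about $K\sqrt N$ of them, in a coordinated way within groups of friends, is enough to defeat any such correction. We obtain three results.

1. A finite sample inequality limits the possible improvement on the TMLE variance, and a construction shows that its dependence on $N$, $K$ and the number of changed units is of the right order. The inequality also covers dependent covariates.
2. For $K=o(\sqrt N/\log N)$, suitable *mixtures* of distributions in the model are locally asymptotically normal, with the first-order approximation of the TMLE as their score. This gives a convolution theorem and a minimax bound with the exact constant.
3. A sum of bounded functions of independent variables, each variable entering at most $K$ terms, is approximately normal once its standard deviation is much larger than $K$ times a logarithm.

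### 1.1 A bibliographic remark

Sofrygin and van der Laan [2], Ogburn et al. [3] and Balkus et al. [4] develop the framework of [1] and also base their efficiency statements on the efficient influence curve. The last two assume identically distributed covariates. Our lower bounds concern the model of [1] and do not apply under that extra assumption. Recent minimax theory for network experiments [5, 6] is design-based and does not involve covariate distributions. We know of no earlier proof that the variance in Theorem 2 of [1] is optimal.

The unit-specific distributions are incidental parameters in the sense of Neyman and Scott [7]; see Pfanzagl [8] for their effect on efficiency theory. Higher-order scores go back to Bhattacharyya [9], and mixtures are a standard tool for minimax bounds [10]. Our first proof adapts the differential inequality method of Hodges and Lehmann [11]. Fixing coordinates at random, or pinning, is a device from the analysis of spin systems [12].

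The sums in our central limit theorem are called read-$K$ families [13]. Their dependency graph can have degree of order $K^2$, so Janson's criterion [14] requires $K=o(N^{1/4})$ when the variance is of order $N$. Ogburn et al. [3] state asymptotic normality in their model for $K^2/N\to0$. We do not use that statement, because we need explicit bounds that hold uniformly over all product distributions.

### 1.2 Organization of article

**Section 2** defines the problem and compares the two variances.

**Section 3** proves the finite sample bound and gives the matching construction.

**Section 4** states the central limit theorem.

**Section 5** states the asymptotic efficiency bound and its attainment.

**Section 6** concludes. The proofs for Sections 4 and 5 are in the Appendix.

## 2 Formulation of the estimation problem

**Data and model:** We observe $O_i=(W_i,A_i,Y_i)$, $i=1,\dots,N$, with values in standard Borel spaces and $Y_i\in[0,1]$. Each unit has a known set of friends $F_i\ni i$. We write $W_R=(W_j:j\in R)$.

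The covariate vector $W$ has law $Q_W$. Given $W$, the treatments are independent, and the law of $A_i$ depends on $W_{F_i}$. Given $(W,A)$, the outcomes are independent with laws $Q_Y(\cdot\mid C_i)$. Here the summary measure $C_i\in\mathcal C$ is a known function of $(W_{F_i},A_{F_i})$. Let $\bar Q(c)$ and $\nu(c)$ be the mean and variance of $Q_Y(\cdot\mid c)$.

We treat the treatment mechanism as known, which only strengthens our lower bounds. Thus a distribution is a pair $P=(Q_W,Q_Y)$. All these objects may depend on $N$.

**Target parameter:** Let $g_i(\cdot\mid W)$ and $g_i^*(\cdot\mid W)$ be the conditional laws of $C_i$ under the treatment mechanism and under a known stochastic intervention $g^*$. Define

$$f_i(W)=\int\bar Q(c)\,g_i^*(dc\mid W),\qquad T=\sum_{i=1}^Nf_i,\qquad \Psi(P)=\frac{E_PT}{N}.$$

**Connectivity:** As in [1], $g_i^*(\cdot\mid W)$ depends only on $W_{R_i}$ for a known set $R_i$. We let $K\le N$ bound $|F_i|$, $|R_i|$, and the number of sets of either kind that contain a given unit. If $g^*$ treats units independently according to their own covariates, then $R_i=F_i$ and $K$ is the maximal degree, counting the unit itself.

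**Positivity:** Let $\bar h=N^{-1}\sum_iE_Pg_i(\cdot\mid W)$, define $\bar h^*$ likewise, and put $H_P=d\bar h^*/d\bar h$. In Section 3 we assume

$$\sum_ig_i^*(\cdot\mid w)\le B\sum_ig_i(\cdot\mid w)\quad\text{for all }w,\tag{1}$$

so that $0\le H_P\le B$ for every $P$.

**The two variances:** With consistent nuisance estimators, the first-order approximation of the TMLE error in Theorem 2 of [1] is $S/N$, where

$$S=S_W+S_Y,\qquad S_W=T-E_PT,\qquad S_Y=\sum_iH_P(C_i)\{Y_i-\bar Q(C_i)\}.$$

The two parts are uncorrelated. Therefore $\operatorname{Var}_PS=N\sigma^2(P)$, with

$$\sigma^2=\sigma_Y^2+\sigma_W^2,\qquad \sigma_Y^2=\int H_P^2\,\nu\,d\bar h,\qquad \sigma_W^2=\frac{\operatorname{Var}_PT}{N}.$$

We call $\sigma^2$ the TMLE variance. For independent covariates, $N$ times the variance of the efficient influence curve in Theorem 1 of [1] is

$$\sigma_1^2=\sigma_Y^2+\frac1N\sum_j\operatorname{Var}_PE_P(T\mid W_j).$$

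By the Hoeffding decomposition, $\sigma_1^2\le\sigma^2$, with equality only if $T$ is additive in $W_1,\dots,W_N$.

**Neighborhoods:** Fix $P_0=(Q_{W,0},Q_{Y,0})$. For a bounded function $r$ on $\mathcal C$, define the tilted outcome law

$$Q_Y^r(dy\mid c)\propto e^{r(c)y}Q_{Y,0}(dy\mid c).$$

To *pin* block $i$ at $w$ means to replace the current covariate law by its conditional law given $W_{R_i}=w$. We fix versions of these conditional laws. For a product law, pinning replaces the marginals in $R_i$ by point masses.

Let $\mathcal P^\circ(m,\rho)$ consist of the pairs $(Q_W,Q_Y^r)$ with $\|r\|_\infty\le\rho$ and with $Q_W$ obtained from $Q_{W,0}$ by at most $m/K$ successive pinnings. When $Q_{W,0}$ is a product law, let $\mathcal P(m,\rho)$ be the larger set in which $Q_W$ is any product law that differs from $Q_{W,0}$ in at most $m$ marginals.

### 2.1 Example

Let the units form couples, and write $i'$ for the partner of $i$. Let the $W_i\in\{-1,1\}$ and $A_i\in\{0,1\}$ be independent fair coins, let $C_i=(A_i,W_i,W_{i'})$, and let $g^*$ treat everybody. Take a binary outcome with

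$$\bar Q(1,w,w')=\tfrac12(1+\beta ww'),\qquad 0<|\beta|<1,$$

so that the risk under treatment depends on whether the couple is concordant.

Then $\sigma_Y^2=(1-\beta^2)/2$ and $\sigma_W^2=\beta^2/2$, while every $E(T\mid W_j)$ is constant. Hence

$$\sigma^2/\sigma_1^2=1/(1-\beta^2).$$

The ratio is unbounded already for $K=2$.

## 3 How much can be gained over the TMLE variance

For an estimator $\delta$ and a set of distributions $\mathcal P$, define the maximal relative risk

$$\mathcal R(\delta,\mathcal P)=\sup_{P\in\mathcal P}\frac{N\,E_P\{\delta-\Psi(P)\}^2}{\sigma^2(P)}.$$

The estimator may depend on $P_0$.

**Theorem 1.** *Let $P_0$ be arbitrary and assume (1). Let $m\ge1$ and $\rho=Bm/(KN)$. Suppose that $\sigma^2(P)\ge v$ on $\mathcal P^\circ(m,\rho)$, where $0<v\le N$. Then every estimator satisfies*

$$\mathcal R\big(\delta,\mathcal P^\circ(m,\rho)\big)\ \ge\ 1-\frac{800\,K^2N}{v\,m^2}.$$

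If $\nu\ge\nu_0>0$ under $P_0$, one may take $v=e^{-\rho}\nu_0$. Indeed, $\int H_P^2\,d\bar h\ge1$, and the density of a tilt is at least $e^{-\rho}$.

**Proof.** Suppose that $\mathcal R\le1-\eta$ for some $\eta>800K^2N/(vm^2)$. Then $\eta\le1$, and by truncation we may assume $\delta\in[0,1]$. Put

$$b(P)=N\{E_P\delta-\Psi(P)\},\qquad a=(\eta Nv)^{1/2},\qquad\gamma=\pi KN/m.$$

We have $|b|\le N$. Since $81\pi^2<800$, we also have $9\gamma<a\le N$.

*Step 1: a distribution at which the bias cannot fall quickly.* Finite sequences of pinnings form a tree. Consider pairs $x$ consisting of such a sequence and a bounded measurable function $r$, with the complete metric

$$d(x,x')=\frac{\text{tree distance}}{N}+\frac{\|r-r'\|_\infty}{B}.$$

Each $x$ determines a distribution. Let $x_0$ be the pair with no pinnings and $r=0$. The function $\Phi(x)=\arctan(b/a)$ is continuous and bounded.

Ekeland's variational principle [15] states that for such a function there is an $x$ with

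$$\Phi(x)+\gamma d(x,x_0)\le\Phi(x_0),\qquad \Phi(x')\ge\Phi(x)-\gamma d(x,x')\quad\text{for all }x'.\tag{2}$$

The first inequality gives $d(x,x_0)\le\pi/\gamma=m/(KN)$. So the distribution $P$ determined by $x$ lies in $\mathcal P^\circ(m,\rho)$. All quantities below refer to this $P$.

*Step 2: small risk forces a negative covariance.* Define

$$d_W=\operatorname{Cov}(N\delta-T,T),\qquad d_Y=\operatorname{Cov}(N\delta,S_Y)-\operatorname{Var}S_Y.$$

Then $d_W+d_Y=\operatorname{Cov}(N\delta-S,S)$, and therefore

$$(1-\eta)N\sigma^2\ge b^2+\operatorname{Var}(N\delta)\ge b^2+N\sigma^2+2(d_W+d_Y).$$

Write $z^2=a^2+b^2$ with $z>0$. It follows that $d_Y\le-z^2/4$ or $d_W\le-z^2/4$.

*Step 3: the case $d_Y\le-z^2/4$.* Replace $r$ by $r+\epsilon H_P$, which moves $x$ by at most $\epsilon$. The score at $\epsilon=0$ is $S_Y$, and the derivative of $N\Psi$ is

$$N\int H_P\,\nu\,d\bar h^*=\operatorname{Var}S_Y.$$

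Thus $b$ has derivative $d_Y$, and $\Phi$ has derivative $ad_Y/z^2\le-a/4<-\gamma$. This contradicts (2).

*Step 4: the case $d_W\le-z^2/4$.* Put $k=z^2/(4N)$. Some $i$ has $\operatorname{Cov}(N\delta-T,f_i)\le-k$. Pinning block $i$ at $w$ changes $b$ by

$$u(w)=E(N\delta-T\mid W_{R_i}=w)-b.$$

Since $E(uf_i)\le-k$ and $0\le f_i\le1$, there is a $w$ with $u(w)\le-k$. As $z\le2N$, we have $k\le z/2$. This pinning therefore lowers $\Phi$ by at least

$$\frac{ak}{a^2+(|b|+k)^2}\ge\frac{ak}{(z+k)^2}\ge\frac{a}{9N}>\frac\gamma N.$$

It moves $x$ by $1/N$, which again contradicts (2). □

**Dependent covariates:** Theorem 1 does not assume independence, and it uses $K$ only through $|R_i|\le K$. It therefore applies to any covariate model preserved by pinning, such as discrete Markov random fields on a given graph.

It also applies when the covariates are functions of independent latent variables that have unrestricted laws and are shared between units. In that case one pins the latent variables, and $K$ bounds the number of them that enter each $f_i$. Pinning them creates no new dependence.

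The next theorem shows that the order $K^2N/m^2$ cannot be reduced.

**Theorem 2.** *Let $2\le K\le N$, and let $m$ be an integer with $1\le m\le N/6$. There are a network with connectivity at most $K$, an intervention satisfying (1) with $B=2$, a distribution $P_0$ with i.i.d. covariates, and an estimator $\delta$ with the following properties. For every $\rho$, we have $\sigma^2\ge1/5$ on $\mathcal P(m,\rho)$, and*

$$\mathcal R\big(\delta,\mathcal P(m,\rho)\big)\le1-\frac{K^2N}{K^2N+20m^2}.$$

**Proof.** Let $\pi_1$ be the identity and let $\pi_2,\dots,\pi_K$ be independent uniform permutations of the units. Set $F_i=R_i=\{\pi_1(i),\dots,\pi_K(i)\}$.

Let $n=\lfloor2m/(K-1)\rfloor+1$. For fixed sets $I\subset R$ of sizes $n$ and $m$, the probability that $F_i\subset R$ for all $i\in I$ is at most $(m/N)^{n(K-1)}$. There are at most $(2eN/m)^m\le(N/m)^{2m}$ such pairs. As $n(K-1)>2m$, we can fix the permutations so that every set of $m$ units contains at most $2m/(K-1)\le4m/K$ of the $F_i$, counted with multiplicity. It also contains at most $m$ of them, because $i\in F_i$.

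Under $P_0$, let $W_j$ be uniform on $\{-1,1\}^K$ and let $A_j$ be a fair coin. Put

$$\chi_i=\prod_{k=1}^KW_{\pi_k(i),k},\qquad C_i=(A_i,\chi_i),\qquad Y_i=A_i(1+\chi_i)/2,$$

and let $g^*$ treat everybody. Tilting leaves this outcome law unchanged, and $T=\sum_i(1+\chi_i)/2$.

Suppose that the laws of the units in $R$ are changed, where $|R|\le m$. Each coordinate $W_{j,k}$ enters exactly one product. So the $\chi_i$ with $F_i\not\subset R$ remain independent fair signs, independent of the other $\chi_i$. Hence

$$\operatorname{Var}T\ge\frac{N-m}4\ge\frac N5,\qquad \Big|ET-\frac N2\Big|\le\frac{2m}K.$$

Let $\theta=20m^2/(K^2N)$. The estimator $\delta=\frac12+(1-c)(T/N-\frac12)$ has relative risk at most $(1-c)^2+c^2\theta$. For $c=1/(1+\theta)$ this equals $1-1/(1+\theta)$. □

**The threshold for the degree:** Suppose that $B$ and $v$ are fixed. If $K=o(\sqrt N)$, we can choose $m=o(N)$ with $K\sqrt N=o(m)$. By Theorem 1, uncertainty about a vanishing fraction of the units then excludes any uniform first-order improvement on the TMLE variance. If $K\ge c\sqrt N$ for a constant $c>0$, Theorem 2 gives, for every $m=o(N)$, networks on which the relative risk tends to zero.

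## 4 A central limit theorem for growing degree

To pass from squared error to limit distributions, we need to control $T$ under all product laws at once.

**Theorem 3.** *Let $W_1,\dots,W_n$ be independent. Let $T=\sum_if_i(W_{R_i})$ be a finite sum with $0\le f_i\le1$, in which each index belongs to at most $K$ of the sets $R_i$. The sizes of these sets are unrestricted. Put $V=\operatorname{Var}T$ and $L=\log(2Kn)$. For a universal constant $C$,*

$$|E(T-ET)^3|\le CKL(V+1),\qquad E(T-ET)^4\le C(V+K^2L^2)^2.\tag{3}$$

*If $V>0$, the Kolmogorov distance between the law of $(T-ET)/\sqrt V$ and $N(0,1)$ is at most $C(K^2L^2/V)^{1/5}$.*

The condition $KL=o(\sqrt V)$ is sharp up to the logarithm. For independent fair signs $x_a$ and $y_b$, the sum $\sum_{a,b\le K}(1+x_ay_b)/2$ has $\sqrt V=K/2$. Its standardized limit is a product of two independent normal variables.

## 5 The efficiency bound and its attainment by the TMLE

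Let $P_0=P_{0,N}$ have independent covariates, and write $\sigma_0=\sigma(P_0)$. We call a sequence $P_N$ *local* if:

- $P_N\in\mathcal P(MK\sqrt N,M/\sqrt N)$ for some constant $M$;
- $\sigma_W^2(P_N)-\sigma_W^2(P_0)=o(\sigma_0^2)$;
- when $\mathcal C$ is a fixed finite set, $\bar h$ and $\bar h^*$ differ from their values at $P_0$ by $o(1)$.

For bounded $K$ and $\sigma_0$ bounded away from zero, the first condition implies the other two. In that case only $O(\sqrt N)$ of the $O(N)$ terms defining these quantities involve a changed unit, and the tilt changes each term by $O(N^{-1/2})$.

**Theorem 4.** *Let $P_0$ have independent covariates, and assume the following.*

**Connectivity condition:** $K\log N=o(\sqrt N)$.

**Positivity condition:** $H_{P_0}\le B$ *for a constant $B$.*

**Non-degeneracy condition:** $\sigma_0^2\ge v$ *for a constant $v>0$.*

*Let $Z$ be standard normal, and let $Z_N=S/(\sqrt N\sigma_0)$ be computed at $P_0$. Then $Z_N\Rightarrow Z$ under $P_0$, and the following hold.*

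**(a) Local asymptotic normality of mixtures:** *For each $t\in\mathbb R$ there are priors $\Pi_{N,t}$, carried by sets $\mathcal S_{N,t}$, such that every sequence $P_N\in\mathcal S_{N,t}$ is local and satisfies*

$$\sqrt N\{\Psi(P_N)-\Psi(P_0)\}/\sigma_0\to t.$$

*The mixtures $\bar P_{N,t}=\int P\,d\Pi_{N,t}(P)$ satisfy*

$$\log\frac{d\bar P_{N,t}}{dP_0}=tZ_N-\frac{t^2}2+o_{P_0}(1).$$

**(b) Minimax bound:** *For every sequence of estimators $\delta_N$ and every continuous nondecreasing $\ell:[0,\infty)\to[0,\infty)$,*

$$\sup_{(P_N)\text{ local}}\ \liminf_{N\to\infty}E_{P_N}\,\ell\Big(\frac{\sqrt N\,|\delta_N-\Psi(P_N)|}{\sigma_0}\Big)\ge E\ell(|Z|).$$

**(c) Convolution theorem:** *If $\sqrt N\{\delta_N-\Psi(P_N)\}/\sigma_0$ has the same limit law along every local sequence, that law is the convolution of $N(0,1)$ with a probability measure.*

*If $K$ is bounded, then for every $\epsilon>0$ these statements remain true when local sequences must also keep every covariate marginal within total variation distance $\epsilon$ of its value under $P_0$.*

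The last assertion shows that, for bounded degree, the bound does not depend on allowing degenerate covariates.

For bounded $K$, Theorem 2 of [1] gives conditions under which the TMLE has variance $\sigma^2$. For growing $K$ we treat finite summary measures. Let $\hat Q(c)$ be the mean outcome among the units with $C_i=c$, set to $1/2$ if there are none, and put

$$\hat\psi_N=\frac1N\sum_i\sum_c\hat Q(c)\,g_i^*(c\mid W).$$

This is the plug-in maximum likelihood estimator. It is also the TMLE with a saturated initial fit, since that fit already solves the targeting equation.

**Theorem 5.** *Assume the conditions of Theorem 4. Let $\mathcal C$ be a fixed finite set, and let $\min_c\bar h(c)$ be bounded away from zero at $P_0$. Then, along every local sequence,*

$$\sqrt N\{\hat\psi_N-\Psi(P_N)\}/\sigma_0\Rightarrow N(0,1).$$

*In particular, $\hat\psi_N$ attains the bound in Theorem 4(b) for every bounded $\ell$.*

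**Corollary 1.** *In the setting of Theorem 5, let $K$ be bounded, and let $\sigma_1^2$ and $\sigma^2-\sigma_1^2$ be bounded away from zero at $P_0$. Then no estimator satisfies*

$$\sqrt N\{\delta_N-\Psi(P_N)\}/\sigma_1(P_N)\Rightarrow N(0,1)$$

*along every local sequence. This applies to the example of Section 2.1.*

**Proof.** Counting changed terms as above gives $\sigma_1(P_N)-\sigma_1(P_0)\to0$. Also $\sigma_0$ is bounded, so $\limsup\sigma_1(P_0)/\sigma_0<1$. Such an estimator would contradict Theorem 4(b) with $\ell(x)=\min(x^2,1)$. □

## 6 Summary and concluding remarks

With unit-specific covariate laws, the variance of the efficient influence curve can be too small to attain. Under our conditions the optimal variance is the one in Theorem 2 of [1]. The tangent space contains only additive functions of the covariates, while mixtures of nearby distributions also generate the interaction terms. The same bound holds in any model that contains the independence model. At distributions with independent covariates, knowing that they are independent therefore does not allow one to beat the TMLE variance.

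For relative squared error, the threshold $K=o(\sqrt N)$ is exact. We do not know whether the logarithm in Theorems 3 to 5 can be removed. We have not treated several time-points. Nor have we treated estimation of $\sigma_W^2$, for which heterogeneous means cause separate difficulties [16]. The gap studied here does not arise for the parameter in [1] that conditions on $W$.

# Appendix

## Introduction to Appendix

Part (A1) proves Theorem 3, and (A2) deduces normality of $S$. Parts (A3) to (A6) prove Theorem 4, and (A7) proves Theorem 5. The letter $C$ denotes universal constants. We repeatedly use the following known inequalities [17].

**Lemma 1.** *Let the $W_j$ be independent, and let each index lie in at most $k$ of the sets $R_i$. For square integrable $\varphi(W)$ and $u_i(W_{R_i})$,*

$$\sum_i\operatorname{Var}E(\varphi\mid W_{R_i})\le k\operatorname{Var}\varphi,\qquad\operatorname{Var}\sum_iu_i\le k\sum_i\operatorname{Var}u_i.$$

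**Proof.** A nonempty set is contained in at most $k$ of the $R_i$. Apply this to each Hoeffding component, together with the Cauchy–Schwarz inequality for the second claim. □

## (A1): Proof of Theorem 3

Let $E_l$ denote conditional expectation given $W_1,\dots,W_l$, and let $\Delta_l=E_l-E_{l-1}$. Put $\varepsilon=1/n$. For random variables $X,X'$ define

$$m_l(X)=E_lX^2+E_{l-1}X^2+2\varepsilon,\qquad \alpha_l(X,X')=\frac{|\Delta_l(XX')|}{\sqrt{m_l(X)\,m_l(X')}}.$$

**Lemma 2.** *If $|X|,|X'|,|D|\le K$, then*

$$E\sum_lm_l(D)\,\alpha_l(X,X')^2\le CL^2(ED^2+\varepsilon).$$

**Proof.** Let $\xi=(X,X')^\top$ and $\Gamma_l=E_l\xi\xi^\top+\varepsilon I$. This is a matrix martingale with eigenvalues in $[\varepsilon,3K^2]$. Let $x_1,x_2>-1$ be the eigenvalues of $\Gamma_{l-1}^{-1}(\Gamma_l-\Gamma_{l-1})$.

The matrix $G=\Gamma_l+\Gamma_{l-1}$ has diagonal entries $m_l(X)$ and $m_l(X')$. The symmetric matrix $G^{-1/2}(\Gamma_l-\Gamma_{l-1})G^{-1/2}$ has eigenvalues $x_p/(2+x_p)$. Since $\Delta_l(XX')$ is the off-diagonal entry of $\Gamma_l-\Gamma_{l-1}$, we obtain

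$$\alpha_l\le\max_p\frac{|x_p|}{2+x_p}\le1.$$

For $x>-1$,

$$x-\log(1+x)=x^2\int_0^1\frac{1-u}{(1+ux)^2}\,du\ge\frac{x^2}{2(2+x)^2}.$$

As $E_{l-1}(x_1+x_2)=0$, it follows that

$$E_{l-1}\alpha_l^2\le2\,(\log\det\Gamma_{l-1}-E_{l-1}\log\det\Gamma_l).$$

Summing gives, for every $k$,

$$E_k\sum_{l\ge k}\alpha_l^2\le1+4\log(3K^2/\varepsilon)\le CL.$$

We finish with the usual Carleson embedding argument. Stopping at the first $l$ with $m_l(D)>y$ gives

$$E\sum_l1\{m_l(D)>y\}\,\alpha_l^2\le CL\,P\big(\max_lm_l(D)>y\big).$$

Integrating over $y$ bounds the expression in the lemma by $CL\,E\max_lm_l(D)$. By Doob's weak type inequality,

$$E\max_lE_lD^2\le\varepsilon+\int_\varepsilon^{K^2}\frac{ED^2}y\,dy\le\varepsilon+CL\,ED^2.$$

This proves the lemma. □

**The square function:** Let $I_j=\{i:j\in R_i\}$ and

$$X_{ij}=\Delta_jf_i,\qquad D_j=\Delta_jT=\sum_{i\in I_j}X_{ij},\qquad U=\sum_jD_j^2.$$

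Then $X_{ij}$ depends only on $W_{R_i}$, and we have $|X_{ij}|\le1$, $|D_j|\le K$ and $EU=V$. We claim that

$$\operatorname{Var}U\le CK^2L^2(V+1).\tag{4}$$

Fix $l\le j$, let $I=I_j\cap I_l$, and put $D'=\sum_{i\in I}X_{ij}$. The variable $D_j-D'$ does not depend on $W_l$. Hence $\Delta_l\{(D_j-D')^2\}=0$, that is,

$$\Delta_l(D_j^2)=\Delta_l(2D_jD'-D'^2).\tag{5}$$

This is zero if $I$ is empty. Otherwise put $M=m_l(D_j)$ and $q_{jl}=\sum_{i\in I}m_l(X_{ij})>0$, and abbreviate

$$a_0=\alpha_l(D_j,D_j)^2,\qquad a_1=\sum_{i\in I_j}\alpha_l(D_j,X_{ij})^2,\qquad a_2=\sum_{i,i'\in I_j}\alpha_l(X_{ij},X_{i'j})^2.$$

By definition, $|\Delta_l(D_j^2)|=M\sqrt{a_0}$. By (5) and the Cauchy–Schwarz inequality, we also have

$$|\Delta_l(D_j^2)|\le2\sqrt{Mq_{jl}a_1}+q_{jl}\sqrt{a_2}.$$

Use the identity when $q_{jl}\ge M/K$ and the inequality otherwise. In both cases,

$$\frac{\{\Delta_l(D_j^2)\}^2}{q_{jl}}\le M\Big(Ka_0+8a_1+\frac2Ka_2\Big).$$

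The quantities $a_0,a_1,a_2$ have at most $1,K,K^2$ terms, respectively. Lemma 2 therefore gives

$$E\sum_l\frac{\{\Delta_l(D_j^2)\}^2}{q_{jl}}\le CKL^2(ED_j^2+\varepsilon),\tag{6}$$

where the sum runs over $l\le j$ with $I_j\cap I_l\neq\emptyset$.

For each $i$ and $l$,

$$\sum_{j\ge l}m_l(X_{ij})\le X_{il}^2+E_l(f_i-E_lf_i)^2+E_{l-1}(f_i-E_{l-1}f_i)^2+2n\varepsilon\le4.$$

Thus $\sum_{j\ge l}q_{jl}\le4K$ almost surely. Since $\Delta_lU=\sum_{j\ge l}\Delta_l(D_j^2)$, the Cauchy–Schwarz inequality yields

$$(\Delta_lU)^2\le4K\sum_j\frac{\{\Delta_l(D_j^2)\}^2}{q_{jl}}.$$

Taking expectations, summing over $l$ and applying (6) proves (4).

**Conclusion:** Expanding the cube of a martingale gives

$$E(T-ET)^3=3\operatorname{Cov}(U,T)-2\sum_jED_j^3.$$

Burkholder's inequality gives $E(T-ET)^4\le C\,EU^2$. Together with (4) and $|D_j|\le K$, these imply (3).

The inequality of Heyde and Brown [18] bounds the Kolmogorov distance of a standardized martingale from $N(0,1)$ by

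$$C\Big\{V^{-2}\Big(\sum_jED_j^4+\operatorname{Var}U\Big)\Big\}^{1/5}.$$

Here $\sum_jED_j^4\le K^2V$, so (4) gives the stated bound for $V\ge1$. For $V<1$ the bound is trivial. □

## (A2): Normality of the first-order approximation

**Lemma 3.** *Consider a sequence of distributions with independent covariates, bounded $H_P$, $\sigma^2$ bounded away from zero, and $K\log N=o(\sqrt N)$. Then*

$$J:=\sum_iH_P^2(C_i)\nu(C_i)=N\sigma_Y^2+o_P(N),\qquad \frac{S}{\sqrt N\sigma}\Rightarrow N(0,1).$$

**Proof.** Write $A_j$ as a function of $W_{F_j}$ and an independent error attached to unit $j$. The covariate and error of one unit enter at most $K^2$ of the $C_i$. Lemma 1 gives $\operatorname{Var}J=O(K^2N)=o(N^2)$.

Let $s=\sqrt N\sigma$, and pass to a subsequence along which $\sigma_W^2/\sigma^2\to a$. Then $S_W/s\Rightarrow N(0,a)$, by Theorem 3 if $a>0$ and by Chebyshev's inequality if $a=0$.

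Given $(W,A)$, the variable $S_Y/s$ is a sum of independent centered terms of size $O(1/s)$. Its conditional variance $J/s^2$ tends to $1-a$ in probability. So its conditional characteristic function converges in probability to that of $N(0,1-a)$. Since $S_W$ is a function of $W$, the result follows. □

## General template of proof of Theorem 4

Part (A3) constructs a random covariate law by repeated pinning. Part (A4) computes the likelihood ratio of its average, (A5) adds the outcomes, and (A6) removes the point masses when $K$ is bounded.

In these parts, $f_i$, $T$, $S_W$, $S_Y$, $\nu$ and $H$ are computed at $P_0$. We write $Q\varphi=\int\varphi\,dQ$ and

$$Q_0=Q_{W,0},\qquad s=\sqrt N\sigma_0,\qquad V(Q)=\operatorname{Var}_QT,\qquad V_0=V(Q_0)\le s^2.$$

With $L=\log(2KN)$, our assumptions give $\kappa:=KL/s\to0$.

For $t=0$ take the point mass at $P_0$. Below we fix $t>0$ and put $\lambda=t/s$. For $t<0$, use $1-f_i$ in place of $f_i$ and $|t|$ in place of $t$ in (A3) and (A4).

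## (A3): The pinning process

Define a Markov jump process $(Q_u)_{u\ge0}$ on product laws, started at $Q_0$. In state $Q$, it pins block $i$ at $w$ with intensity

$$f_i(w)\,Q(W_{R_i}\in dw).$$

The total rate is at most $N$. Let $\mathcal L$ be the generator. For a function $\Theta$ of the state, let $\mathcal J\Theta$ be the integral of its squared jump against these intensities. For bounded $\Theta$, the process $\Theta(Q_u)-\int_0^u\mathcal L\Theta$ is a martingale with predictable variation $\int_0^u\mathcal J\Theta$.

For every bounded $\varphi(W)$,

$$\mathcal L(Q\varphi)=\sum_i\operatorname{Cov}_Q(f_i,\varphi)=\operatorname{Cov}_Q(T,\varphi).\tag{7}$$

Thus, on average, the process moves in the direction of all of $T$, although it never leaves the product laws.

In state $Q$, put $\tilde T=T-QT$ and

$$y_i=E_Q(\tilde T\mid W_{R_i}),\qquad x_i=E_Q(\tilde T^2\mid W_{R_i})-V(Q).$$

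Pinning block $i$ changes $QT$ by $y_i$ and $V(Q)$ by $x_i-y_i^2$. Lemma 1 gives

$$\sum_iQy_i^2\le KV(Q),\qquad\sum_iQx_i^2\le K\,Q\tilde T^4.$$

Jensen's inequality gives $y_i^2\le x_i+V(Q)$, and hence $y_i^4\le x_i^2+2V(Q)y_i^2$. Moreover, $\mathcal LV=Q\tilde T^3-\sum_iQ(f_iy_i^2)$.

Theorem 3 applies to every product law. So for large $N$, whenever $V(Q)\le2s^2$,

$$|\mathcal LV|\le CKLs^2,\qquad\mathcal JV\le CKs^4,\qquad\mathcal L(QT)=V(Q),\qquad\mathcal J(QT)\le2Ks^2.$$

Let $\eta=\kappa^{1/3}$, and stop the process when $|V(Q_u)-V_0|>\eta s^2$. Up to time $\lambda$, the drift of $V$ is $O(\kappa s^2)$, and its martingale part has variance $O(\kappa s^4)$. By Doob's inequality, the process is stopped by time $\lambda$ with probability $O(\kappa/\eta^2)\to0$.

For the stopped process, $Q_uT-Q_0T-uV_0$ has drift at most $t\eta s$ in absolute value and martingale variance $O(\kappa s^2)$. Hence, with probability tending to one,

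$$\sup_{u\le\lambda}|V(Q_u)-V_0|\le\eta s^2,\qquad\sup_{u\le\lambda}|Q_uT-Q_0T-uV_0|\le(t+1)\eta s.\tag{8}$$

The number of jumps is dominated by a Poisson variable with mean $t\sqrt{N/v}$. So at most $2tK\sqrt{N/v}$ units are pinned, with probability tending to one.

## (A4): Likelihood ratio of the average covariate law

Let $\mu=EQ_\lambda$ and $\zeta_u=uS_W-u^2V_0/2$. Fix $M>0$, and let $\mathcal E=\{|S_W|\le Ms\}$. For $|\varphi|\le1$ put

$$G_u=\varphi\,1_{\mathcal E}\,e^{-\zeta_u}.$$

For $u\le\lambda$ these functions are bounded by $e^{Mt+t^2/2}$. By (7),

$$(\partial_u+\mathcal L)(QG_u)=(Q_0T+uV_0-QT)\,QG_u.$$

Apply Dynkin's formula up to time $\lambda$, stopping if (8) fails. The integrand is $O(\eta s)$, the time interval has length at most $t/s$, and stopping has probability $o(1)$. Therefore

$$\sup_{|\varphi|\le1}\big|\mu(\varphi1_{\mathcal E}e^{-\zeta_\lambda})-Q_0(\varphi1_{\mathcal E})\big|\to0.$$

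Since $e^{\zeta_\lambda}$ is bounded on $\mathcal E$, the measures $1_{\mathcal E}\,\mu$ and $1_{\mathcal E}\,e^{\zeta_\lambda}Q_0$ differ by $o(1)$ in total variation.

Along a subsequence with $V_0/s^2\to a$, we have $S_W/s\Rightarrow N(0,a)$ under $Q_0$. Hence $\mu(\mathcal E)$ converges to the mass that $N(ta,a)$ gives to $[-M,M]$. Letting $M\to\infty$ shows that $\mu$ is contiguous to $Q_0$ and that

$$\log\frac{d\mu}{dQ_0}=\frac{tS_W}s-\frac{t^2V_0}{2s^2}+o_{Q_0}(1).\tag{9}$$

Here $d\mu/dQ_0$ is the density of the absolutely continuous part.

Now let $\bar u$ be an average of $N$ uniformly bounded functions of $W$, with each covariate entering at most $K^2$ of them. Lemma 1 gives $\operatorname{Var}_{Q_0}\bar u=O(K^2/N)\to0$. By contiguity,

$$E|Q_\lambda\bar u-Q_0\bar u|\le\mu|\bar u-Q_0\bar u|\to0.\tag{10}$$

## (A5): Adding the outcomes

Pair $Q_\lambda$ with the nonrandom outcome law $Q_Y^r$, where $r=tH/s$. Call the resulting random distribution $P$.

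The tilt changes $\bar Q$ by $tH\nu/s+O(s^{-2})$, uniformly in $c$. It therefore changes $T$ into

$$T^r=T+\frac{tN}s\,\bar u+O(1),\qquad\bar u=\frac1N\sum_i\int H\nu\,dg_i^*(\cdot\mid W).$$

We have $Q_0\bar u=\sigma_Y^2(P_0)$ and $N\le s^2/v$. By (8) and (10),

$$N\{\Psi(P)-\Psi(P_0)\}=\frac ts\{V_0+N\sigma_Y^2(P_0)\}+o_P(s)=ts+o_P(s).$$

Each summand of $T^r-T$ is $O(1/s)$, so Lemma 1 gives $\operatorname{Var}_{Q_\lambda}(T^r-T)=O(K)=o(s^2)$. With (8), this yields

$$\sigma_W^2(P)-\sigma_W^2(P_0)=o_P(\sigma_0^2).$$

If $\mathcal C$ is a fixed finite set, (10) shows that $\bar h$ and $\bar h^*$ change by $o_P(1)$.

Choose an event of probability tending to one on which these errors are bounded by deterministic sequences of the stated orders, and on which the bound for the number of pinned units holds. Let $\Pi_{N,t}$ be the law of $P$ given this event. The conditioning changes the mixture by $o(1)$ in total variation.

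By Taylor expansion, the log-likelihood ratio of the outcomes given $(W,A)$ is

$$\frac{tS_Y}s-\frac{t^2J}{2s^2}+O(N/s^3).$$

Adding (9) and applying Lemma 3 proves (a).

We now use the Hájek–Le Cam theorems [19, Theorems 3.11.2 and 3.11.5] for the experiments $(\bar P_{N,t}:t\in\mathbb R)$, which are locally asymptotically normal with information one. For any statistics $\xi_N$, they give

$$\sup_{I\text{ finite}}\ \liminf_N\ \max_{t\in I}E_{\bar P_{N,t}}\ell(|\xi_N-t|)\ge E\ell(|Z|).$$

They also state that a limit law of $\xi_N-t$ under $\bar P_{N,t}$ that does not depend on $t$ has $N(0,1)$ as a convolution factor.

Take $\xi_N=N\{\delta_N-\Psi(P_0)\}/s$. Uniformly over $P\in\mathcal S_{N,t}$,

$$N\{\delta_N-\Psi(P)\}/s=\xi_N-t+o(1).$$

A bounded $\ell$ is uniformly continuous, and some distribution in $\mathcal S_{N,t}$ has risk at least the prior average. This gives (b) for bounded $\ell$, and truncation gives the general case. Under the hypothesis of (c), the convergence is uniform over $\mathcal S_{N,t}$ and so passes to the mixtures. This gives (c).

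## (A6): Small changes of the marginals when K is bounded

Fix $0<\omega<1$. Replace the pinning of block $i$ at $w$ by the move that changes each marginal $Q_j$, $j\in R_i$, into $(1-\omega)Q_j+\omega\delta_{w_j}$.

Let $\mathsf E_j$ integrate out coordinate $j$ under the current law, and put

$$\mathsf N_i=\prod_{j\in R_i}\{\omega I+(1-\omega)\mathsf E_j\}.$$

This operator is self-adjoint and preserves means. Its inverse is $\prod_{j\in R_i}\{\omega^{-1}I-(\omega^{-1}-1)\mathsf E_j\}$, whose norm on bounded functions is at most $c=(2/\omega)^K$. Give the new move the nonnegative intensity

$$(c+\mathsf N_i^{-1}f_i)(w)\,Q(W_{R_i}\in dw).$$

The move sends $Q\varphi$ to $\mathsf N_iE_Q(\varphi\mid W_{R_i})$ evaluated at $w$. By self-adjointness, (7) still holds.

With probability tending to one there are $O(\sqrt N)$ moves by time $\lambda$. Each changes $QT$ and $V(Q)$ by $O(1)$, so the martingale part of $Q_uT$ has variance $O(\sqrt N)$. Thus (8) holds, and (A4) and (A5) apply unchanged.

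Each unit is moved at a bounded rate. The probability that some unit is moved three times is therefore $O(N\lambda^3)\to0$. Excluding this event keeps every marginal within distance $2\omega$ of its initial value. Taking $2\omega\le\epsilon$ completes the proof of Theorem 4. □

## (A7): Proof of Theorem 5

Compute all quantities under the local sequence $P_N$. Put

$$\hat h(c)=\frac1N\sum_i1\{C_i=c\},\qquad\hat h^*(c)=\frac1N\sum_ig_i^*(c\mid W).$$

Their means are $\bar h(c)$ and $\bar h^*(c)$, and their variances are $O(K^2/N)$ by Lemma 1. So with probability tending to one no cell is empty, and $\hat h^*(c)/\hat h(c)-H_{P_N}(c)\to0$ in probability. When no cell is empty,

$$N\{\hat\psi_N-\Psi(P_N)\}=S_W+\sum_c\frac{\hat h^*(c)}{\hat h(c)}\sum_i1\{C_i=c\}\{Y_i-\bar Q(c)\}.$$

Each inner sum has mean zero and variance at most $N$. The right-hand side is therefore $S+o_P(\sqrt N)$. Locality gives $\sigma(P_N)/\sigma_0\to1$, and Lemma 3 completes the proof. □
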